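\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PN}{\mathbb{P}_{N}}
\newcommand{\Pyx}{P_{y,x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpi}{\underline{\pi}}
\newcommand{\conv}{\overset{P(as)}{\longrightarrow}}
\newcommand{\oconv}{\overset{P*(as*)}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Functional Central Limit Theorems for
Conditional Poisson Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the functional central limit theorems for
conditional Poisson sampling due to Pasquazzi \cite{Pasquazzi}. Convergence of
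the marginals, subgaussian increments and the approximation of the inclusion
probabilities are all read off from one formula for the moment generating
function of the sample. H\'ajek's asymptotic theory of rejective sampling and
negative association are not used. The conditional, unconditional and joint
limit theorems are obtained under the original assumptions, both for inclusion
probabilities bounded away from zero and for inclusion probabilities
proportional to a size variable.
\end{abstract}

\section{Introduction}

Pasquazzi \cite{Pasquazzi}, extending work of Bertail, Chautru and
Cl\'emen\c{c}on \cite{BCC}, has proved functional central limit theorems
(FCLTs) for the Horvitz--Thompson empirical process under conditional Poisson
sampling (henceforth CPS), also known as rejective sampling. His proof of
marginal convergence imports three results of H\'ajek \cite{Hajek}: an
approximation of the inclusion probabilities, a total variation estimate for an
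auxiliary three-step design, and a mean square estimate for a coupling with
that design. Equicontinuity is derived separately from negative association
\cite{JDP}, and the two parts are joined by a theory of conditional asymptotic
tightness.

Later work has simplified or extended the equicontinuity part. The Donsker
theorem of Han and Wellner \cite{HW}, as corrected by Popov \cite{Popov} and by
Han \cite{Han}, covers CPS designs without a uniform entropy condition.
However, it takes marginal convergence as a hypothesis, and it concerns
countable classes and inclusion probabilities bounded away from zero. A central
limit theorem and a maximal inequality for strongly Rayleigh designs can be
found in \cite{Fit}.

The present paper treats both parts at once and uses no form of negative
dependence. The moment generating function of a CPS sample is that of a Poisson
sample times a ratio of two point probabilities of sums of independent
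Bernoulli variables. An upper bound for this ratio gives subgaussian
increments, its limit gives asymptotic normality, and Jensen's inequality takes
care of the centering. Only the leading term of the local limit theorem is
needed, and its short proof is included. Nothing about sampling designs is
quoted without proof.

The tools themselves are old. The closest precedent is the paper of Bertail and
Cl\'emen\c{c}on \cite{BC}, who combine conditioning with exponential tilting to
obtain tail bounds for CPS designs; for the central limit theorem and the
inclusion probabilities they refer to \cite{Hajek}. Local limit arguments are a
classical route to conditional limit theorems (see Holst \cite{Holst}), and
Arratia, Goldstein and Langholz \cite{AGL} apply local expansions to rejective
sampling. The use of chaining under the design comes from \cite{BCC}, and the
weighted semimetric from \cite{Pasquazzi}. The contribution here is the
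observation that Lemma \ref{lem:mgf} below, with the elementary Lemma
\ref{lem:d}, can replace all the sampling theory in the proof.

Section \ref{sec:notation} fixes the notation and states the textbook results
which will be used. Section \ref{sec:general} contains the routine passage from
marginals to processes. The core of the argument is Section \ref{sec:cps}.
Section \ref{sec:main} deduces the main results of \cite{Pasquazzi} (Theorems
6--9 and Corollaries 2 and 3 there), and Section \ref{sec:hajek} their
extension to the H\'ajek empirical process (Theorem 10 and Corollary 4 there).

\section{Notation and definitions}\label{sec:notation}

The model is that of \cite{Pasquazzi}. The pairs $(Y_i,X_i)$ are i.i.d.\ with
law $\Pyx$ on $\mathcal Y\times\mathcal X$. They are coordinate projections of
a product probability space, which has one further factor for drawing the
samples. The first $N$ pairs form the population, and $\PN$ is their empirical
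measure. Functions of $y$ or of $x$ are also regarded as functions of $(y,x)$.

Given the population, the vector $\bS\in\{0,1\}^N$ of sample inclusion
indicators has a law $P_d$ which is a measurable function of $X_1,\dots,X_N$.
The expectation $E_d$ is a finite sum, so it can be applied to any function of
the sample. The inclusion probabilities $\pi_i:=E_dS_i$ are positive and form
the vector $\bpi$. Their dependence on $N$ is suppressed, and $|a|$ denotes the
Euclidean norm of $a\in\mathbb R^N$.

Let $\F$ be a class of measurable functions $f:\mathcal Y\to\mathbb R$. The
classical empirical process is $\G_N:=\sqrt N(\PN-\Pyx)$, and the
\textbf{Horvitz--Thompson empirical process} is
\[
\G_N'f:=a(f)\cdot(\bS-\bpi),\qquad a_i(f):=\frac{f(Y_i)}{\pi_i\sqrt N},
\qquad f\in\F .
\]
For a limit process $\G'$ and $\mathcal G\subset\F$ put
\[
\Delta_N(\mathcal G):=\sup_{h\in BL_1(l^\infty(\mathcal G))}
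\bigl|E_dh(\G_N'|_{\mathcal G})-Eh(\G'|_{\mathcal G})\bigr|,
\]
where $BL_1$ is the set of $1$-Lipschitz functions with values in $[0,1]$.

Each statement involving $\conv$ has two versions, one with convergence in
probability throughout and one with almost sure convergence throughout. A
property holds \textbf{eventually} if it is true on measurable events $A_N$
with $I(A_N)\conv1$. For possibly nonmeasurable $\xi_N$, the notation
$\xi_N\oconv0$ means that the measurable covers satisfy $|\xi_N|^*\conv0$.
Equivalently, for every $\epsilon>0$ one has $|\xi_N|\le\epsilon$ eventually.
\textbf{Conditional weak convergence} means $\Delta_N(\F)\oconv0$.

To treat both kinds of design together, fix a measurable weight
$u:\mathcal X\to(0,1]$ and define
\[
\rho^2(f,g):=\Pyx\frac{(f-g)^2}{u^2},\qquad
\rho_N^2(f,g):=\PN\frac{(f-g)^2}{u^2},
\]
and $\lVert z\rVert_{\F_\delta}:=\sup\{|z(f)-z(g)|:\rho(f,g)<\delta\}$. The
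conditions on $\F$ are the following.
\begin{itemize}
\item[\textbf{F$_u$})] $\F$ has a finite envelope $F$ with
$\Pyx(F^*/u)^2<\infty$, and
$\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon<\infty$. Here
\[
\mathcal N(\epsilon):=\sup_Q
N\bigl(\epsilon\lVert F/u\rVert_{L_2(Q)},\F/u,L_2(Q)\bigr)
\]
is the supremum of the covering numbers over all finitely discrete probability
measures $Q$ with $\lVert F/u\rVert_{L_2(Q)}>0$.
\item[\textbf{GC$_u$})] $\sup_{f,g\in\F}|\rho_N^2(f,g)-\rho^2(f,g)|\to0$ outer
almost surely.
\item[\textbf{PM})] $\F$ is pointwise measurable: each of its members is the
pointwise limit of a sequence from one fixed countable subclass.
\end{itemize}

Three results from \cite{vdVW} will be used. The proof in \cite{Pasquazzi}
relies on them too. Call a process $Z$ \textbf{subgaussian} w.r.t.\ a
semimetric $\sigma$ if $P\{|Z_s-Z_t|>x\}\le2\exp(-x^2/(2\sigma^2(s,t)))$ for
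all $s,t$ and all $x>0$. Call a set $\epsilon$-separated if the distances
between its points exceed $\epsilon$.

\begin{result}[Dudley's bound]\label{res:chain}
Let $Z$ be subgaussian on $(T,\sigma)$, let $D(\epsilon)$ bound the size of the
$\epsilon$-separated subsets of $T$, and let
$\int_0^1\sqrt{\log D(\epsilon)}\,d\epsilon<\infty$. Then $Z$ has a version
with uniformly continuous paths which is a tight Borel measurable map into
$l^\infty(T)$. Every version with continuous paths satisfies, with a universal
constant $K_0$,
\[
E\sup_{\sigma(s,t)<\delta}|Z_s-Z_t|\le
K_0\int_0^\delta\sqrt{\log(2D(\epsilon))}\,d\epsilon .
\]
\end{result}

This is Corollary 2.2.8 in \cite{vdVW}, applied on a countable dense subset of
$T$ and followed by extension by continuity.

\begin{result}[Theorems 1.5.4 and 1.5.7 in \cite{vdVW}]\label{res:wc}
Maps $Z_N$ into $l^\infty(T)$ with measurable coordinates converge weakly to a
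tight limit if and only if their marginals converge weakly and, for some
semimetric $\sigma$ which makes $T$ totally bounded,
\[
\lim_{\delta\downarrow0}\limsup_N
E^*\Bigl(1\wedge\sup_{\sigma(s,t)<\delta}|Z_N(s)-Z_N(t)|\Bigr)=0 .
\]
The law of the limit is determined by its marginals.
\end{result}

\begin{result}[Theorems 2.4.3 and 2.5.2 in \cite{vdVW}]\label{res:iid}
A pointwise measurable class is an outer almost sure Glivenko--Cantelli class
if it has an integrable envelope and, for each radius, its $L_1(\PN)$ covering
numbers are bounded in outer probability. It is a Donsker class if it satisfies
F$_u$ with $u\equiv1$.
\end{result}

\section{Weak convergence in bounded function spaces}\label{sec:general}

The theorem of this section holds for any design. Its proof is the usual
approximation by a finite net, as in Theorem 2.9.6 in \cite{vdVW}.

\begin{thm}\label{thm:general}
Let $\G'$ be a zero-mean Gaussian process indexed by $\F$. Assume F$_u$,
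GC$_u$ and
\begin{itemize}
\item[\textbf{SG})] for some constant $C$, eventually $\G_N'$ is subgaussian
under $P_d$ w.r.t.\ $C\rho_N$;
\item[\textbf{CM})] $\Delta_N(\mathcal G)\oconv0$ for every finite
$\mathcal G\subset\F$.
\end{itemize}
Then
\begin{itemize}
\item[(i)] $\G'$ has a version with uniformly $\rho$-continuous paths which is
a tight Borel measurable map into $l^\infty(\F)$;
\item[(ii)] for this version, $\Delta_N(\F)\oconv0$.
\end{itemize}
If GC$_u$ is replaced by PM, then (i) and (ii) remain true and
\begin{itemize}
\item[(iii)] $(\G_N,\G_N')\rightsquigarrow(\G,\G')$ in
$l^\infty(\F)\times l^\infty(\F)$, where $\G$ is a tight Brownian bridge
independent of $\G'$. In particular $\G_N'\rightsquigarrow\G'$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $M>0$ with $M^2>\Pyx(F^*/u)^2$. Almost surely $\PN(F^*/u)^2\le M^2$ for
large $N$, and then an $\epsilon$-separated subset of $(\F,\rho_N)$ has at most
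$\mathcal N(\epsilon/2M)$ points. The same bound holds for $\rho$, since by the
strong law a finite set which is $\epsilon$-separated for $\rho$ is almost
surely so for $\rho_N$ when $N$ is large. Put
\[
J(\delta):=CK_0\int_0^\delta\sqrt{\log(2\mathcal N(\epsilon/2M))}\,d\epsilon,
\]
so that $J(\delta)\to0$ as $\delta\downarrow0$.

For fixed $f,g$, choose a realization and a subsequence along which SG holds,
$\Delta_N(\{f,g\})\to0$ and $\rho_N(f,g)\to\rho(f,g)$. The portmanteau theorem
shows that $\G'$ is subgaussian w.r.t.\ $C\rho$. Result \ref{res:chain} gives
(i) and $E\lVert\G'\rVert_{\F_\delta}\le J(\delta)$.

Fix $\delta>0$. By GC$_u$, eventually all pairs with $\rho(f,g)<\delta$ have
$\rho_N(f,g)<2\delta$. The paths of $\G_N'$ are $\rho_N$-continuous, so Result
\ref{res:chain}, applied under $P_d$, gives
\begin{equation}\label{eq:aec}
E_d\lVert\G_N'\rVert_{\F_\delta}\le J(2\delta)\quad\text{eventually}.
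\end{equation}
Choose a finite $\mathcal G\subset\F$ and a map $\Pi:\F\to\mathcal G$ with
$\rho(f,\Pi f)<\delta$ for all $f$. If $h\in BL_1(l^\infty(\F))$, then
$z\mapsto h(z\circ\Pi)$ belongs to $BL_1(l^\infty(\mathcal G))$. Hence
\[
\Delta_N(\F)\le E_d\lVert\G_N'\rVert_{\F_\delta}+\Delta_N(\mathcal G)
+E\lVert\G'\rVert_{\F_\delta}\le J(2\delta)+\delta+J(\delta)
\quad\text{eventually},
\]
which proves (ii).

Now assume PM instead of GC$_u$. When $\PN(F^*/u)^2\le M^2$, the
Cauchy--Schwarz inequality gives
\[
\PN\frac{|(f-g)^2-(f'-g')^2|}{u^2}\le4M\bigl(\rho_N(f,f')+\rho_N(g,g')\bigr).
\]
Thus GC$_u$ follows from Result \ref{res:iid} and the above bound for separated
sets. Restricting F$_u$ to measures $Q$ under which $x$ is constant, and using
$u\le1$, shows that F$_u$ also holds with weight $1$. So $\F$ is a Donsker
class.

By dominated convergence, pointwise convergence in $\F$ implies
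$\rho$-convergence. Therefore $\lVert\G_N'\rVert_{\F_\delta}$ is a countable
supremum, hence measurable, and (\ref{eq:aec}) yields
$\limsup_NE(1\wedge\lVert\G_N'\rVert_{\F_\delta})\le J(2\delta)$. For finite
$\mathcal G$ and $h_1,h_2\in BL_1(l^\infty(\mathcal G))$, conditioning on the
population gives
\[
\bigl|E[h_1(\G_N|_{\mathcal G})h_2(\G_N'|_{\mathcal G})]
-Eh_1(\G_N|_{\mathcal G})\,Eh_2(\G'|_{\mathcal G})\bigr|
\le E^*\Delta_N(\mathcal G)\to0 .
\]
So the marginals converge jointly to independent limits. Result \ref{res:wc},
with $T$ the disjoint union of two copies of $\F$, proves (iii).
\end{proof}

\section{Conditional Poisson sampling}\label{sec:cps}

In this section the population is fixed. Let $\bp\in(0,1]^N$ have an integer
sum $n$. Let $\mathbf B=(B_1,\dots,B_N)$ have independent Bernoulli components
with means $p_i$, and let $K:=\sum_iB_i$. The \textbf{CPS design} with
canonical parameter $\bp$ is the law of $\mathbf B$ given $K=n$.\footnote{The
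normalization $\sum_ip_i=n$ is no restriction, since multiplying all the odds
$p_i/(1-p_i)$ by one constant does not change the conditional law. It makes
$\bp$ unique: the design determines the units with $p_i=1$ (those with
$\pi_i=1$) and the ratios of the other odds. For each $n$ the map from $\bp$ to
the design is thus a continuous injection on a $\sigma$-compact set, and its
inverse is Borel. Hence $\bp$ is a measurable function of $X_1,\dots,X_N$
whenever the design is.} Put $v_i:=p_i(1-p_i)$, $d:=\sum_iv_i$,
$\bar a:=v\cdot a/d$ and
\[
V(a,b):=\sum_iv_i(a_i-\bar a)(b_i-\bar b)
=\sum_iv_ia_ib_i-\frac{(v\cdot a)(v\cdot b)}{d},
\]
with $V:=0$ if $d=0$. Since $0\le V(a,a)\le|a|^2$, one has
$|V(a,b)|\le|a|\,|b|$.

The first lemma is classical. In it, $\varphi$ is the standard normal density.

\begin{lem}[Local limit theorem]\label{lem:llt}
Let $W$ be a finite sum of independent Bernoulli variables, with mean $\mu$ and
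variance $\sigma^2>0$. Then $\sigma P\{W=k\}\le1$ for every integer $k$, and
\[
\sup_k\bigl|\sigma P\{W=k\}-\varphi((k-\mu)/\sigma)\bigr|\to0
\]
along any sequence of such sums with $\sigma\to\infty$.
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $(W-\mu)/\sigma$. By Fourier
inversion,
\[
\sigma P\{W=k\}=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}
e^{-\mathrm it(k-\mu)/\sigma}\chi(t)\,dt .
\]
Since $|1-p+pe^{\mathrm is}|^2=1-4p(1-p)\sin^2(s/2)$ and
$|\sin(s/2)|\ge|s|/\pi$ for $|s|\le\pi$, one has $|\chi(t)|\le e^{-2t^2/\pi^2}$
on the range of integration. This bounds the right side by $\sqrt{\pi/8}<1$. If
$\sigma\to\infty$, then $\chi(t)\to e^{-t^2/2}$ by the central limit theorem
for bounded independent summands. By dominated convergence,
$\chi(t)I(|t|\le\pi\sigma)\to e^{-t^2/2}$ in $L_1(\mathbb R)$, which gives the
second claim.
\end{proof}

\begin{lem}[Moment generating function]\label{lem:mgf}
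There is an absolute constant $d_*$ such that every CPS design with $d\ge d_*$
satisfies
\begin{itemize}
\item[(a)] $P_d\{|a\cdot(\bS-\bpi)|>x\}\le2\exp(-x^2/(18|a|^2))$ for all
$a\ne0$ and $x>0$.
\end{itemize}
Moreover, along any sequence of CPS designs with $d\to\infty$,
\begin{itemize}
\item[(b)] $|\bpi-\bp|\to0$;
\item[(c)] $\log E_de^{a\cdot(\bS-\bpi)}=\frac12V(a,a)+o(1)$ for any sequence
of vectors $a$ with $|a|=O(1)$ and $\max_i|a_i|\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\kappa_i(x):=\log Ee^{x(B_i-p_i)}$, and let $P_a$ be the law of
$\mathbf B$ reweighted by the density
$\exp\{a\cdot(\mathbf B-\bp)-\sum_i\kappa_i(a_i)\}$. By the definition of the
design,
\begin{equation}\label{eq:key}
\Lambda(a):=\log E_de^{a\cdot(\bS-\bp)}
=\sum_i\kappa_i(a_i)+\log\frac{P_a\{K=n\}}{P_0\{K=n\}},
\end{equation}
and by Jensen's inequality,
\begin{equation}\label{eq:jensen}
a\cdot(\bpi-\bp)\le\Lambda(a).
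\end{equation}
Under $P_a$ the $B_i$ are still independent Bernoulli variables, with mean
$p_i+\kappa_i'(a_i)$, variance $\kappa_i''(a_i)$ and third central moment
$\kappa_i'''(a_i)$. Therefore $|\kappa_i'''|\le\kappa_i''\le1/4$. As
$\kappa_i(0)=\kappa_i'(0)=0$ and $\kappa_i''(0)=v_i$, it follows that
\begin{equation}\label{eq:taylor}
\begin{gathered}
\kappa_i(x)\le x^2/8,\qquad |\kappa_i(x)-v_ix^2/2|\le|x|^3,\\
|\kappa_i'(x)-v_ix|\le x^2,\qquad
v_ie^{-|x|}\le\kappa_i''(x)\le v_ie^{|x|}.
\end{gathered}
\end{equation}
Write $m_a:=\sum_i\kappa_i'(a_i)$ and $d_a:=\sum_i\kappa_i''(a_i)$ for the mean
and the variance of $K-n$ under $P_a$.

(a) Since $\varphi(0)>1/3$, Lemma \ref{lem:llt} provides $d_*>0$ such that
$P_0\{K=n\}\ge1/(3\sqrt d)$ when $d\ge d_*$. It also gives
$P_a\{K=n\}\le d_a^{-1/2}\le e^{|a|/2}/\sqrt d$. Hence
\[
\Lambda(a)\le|a|^2/8+|a|/2+\log3\le|a|^2/4+2 .
\]
By (\ref{eq:jensen}) applied to $-a$,
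\[
\log E_de^{a\cdot(\bS-\bpi)}\le\Lambda(a)+\Lambda(-a)\le|a|^2/2+4 .
\]
Use this with $\pm xa/|a|^2$ in place of $a$. Markov's inequality bounds the
probability in (a) by $2e^4\exp(-x^2/(2|a|^2))$. A probability does not exceed
its ninth root, and $2e^4<2^9$, so (a) follows.

(b) Let $d\to\infty$ and $|a|=O(1)$. Then
$\sum_iv_i|a_i|\le|v|\,|a|=O(\sqrt d)$. So $v\cdot a/\sqrt d$ is bounded, and
(\ref{eq:taylor}) gives $m_a=v\cdot a+O(1)$ and $d_a=d+O(\sqrt d)$. Applying
Lemma \ref{lem:llt} to both probabilities in (\ref{eq:key}) yields
\begin{equation}\label{eq:limit}
\Lambda(a)=\sum_i\kappa_i(a_i)-\frac{(v\cdot a)^2}{2d}+o(1).
\end{equation}
Fix $t>0$ and choose $a$ with $|a|=t$ and $a\cdot(\bpi-\bp)=t|\bpi-\bp|$. Then
(\ref{eq:jensen})--(\ref{eq:limit}) give $t|\bpi-\bp|\le t^2/8+o(1)$. Since $t$
is arbitrary, (b) follows.

(c) By (b), the left side in (c) equals $\Lambda(a)+o(1)$. Since
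$\sum_i|a_i|^3\to0$, (\ref{eq:taylor}) gives
$\sum_i\kappa_i(a_i)=\frac12\sum_iv_ia_i^2+o(1)$. Insert this in
(\ref{eq:limit}).
\end{proof}

\begin{rem}
Part (c) is less general than H\'ajek's central limit theorem, but it is all
that the FCLTs require. The Euclidean norm in (b) matters: it is what allows
the centering to be moved from $\bp$ to $\bpi$, a step which the relation
$\max_i|\pi_i/p_i-1|\to0$ alone would not justify.
\end{rem}

When the design is specified through $\bpi$, the next lemma serves to check
that $d\to\infty$. It rests on a well-known symmetry of CPS designs.

\begin{lem}\label{lem:d}
Every CPS design satisfies $\sum_i\pi_i(1-\pi_i)\le2\sqrt{Nd}$.
\end{lem}

\begin{proof}
Since $\sum_iS_i=\sum_ip_i$, the sums $\sum_iS_i(1-p_i)$ and
$\sum_j(1-S_j)p_j$ have a common value $U$, and $\sum_i|S_i-p_i|=2U$.
Multiplying the two sums gives $E_dU^2=\sum_{i\ne j}t_{ij}$, where
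\[
t_{ij}:=(1-p_i)p_jP_d\{S_i=1,S_j=0\}
=v_iv_j\frac{P\{K-B_i-B_j=n-1\}}{P\{K=n\}} .
\]
The last expression is symmetric in $i$ and $j$, so
$t_{ij}=\sqrt{t_{ij}t_{ji}}\le\sqrt{v_iv_j}$ by the first one. Thus
$E_dU^2\le(\sum_i\sqrt{v_i})^2\le Nd$, and
\[
\sum_i\pi_i(1-\pi_i)\le\sum_iE_d(S_i-p_i)^2\le2E_dU\le2\sqrt{Nd}.\qedhere
\]
\end{proof}

\section{The weak convergence theorems for CPS designs}\label{sec:main}

From now on $P_d$ is a CPS design for every $N$, and $\bp$, $n$, $d$ and $V$
depend on $X_1,\dots,X_N$. One lemma covers both families of designs.

\begin{lem}[SG and CM]\label{lem:verify}
Assume F$_u$, that $d\conv\infty$, and that for some constant $c>0$ eventually
$\pi_i\ge c\,u(X_i)$ for all $i\le N$. Let $r_i=r_{i,N}$ be positive random
variables, put $b_i(f):=f(Y_i)/(r_i\sqrt N)$, and assume that for some function
$\Sigma':\F\times\F\to\mathbb R$
\[
\max_i|\pi_i/r_i-1|\conv0,\qquad
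V(b(f),b(g))\conv\Sigma'(f,g)\quad\text{for all }f,g\in\F .
\]
Then SG and CM hold, with $\G'$ a zero-mean Gaussian process with covariance
function $\Sigma'$.
\end{lem}

\begin{proof}
Eventually $d\ge d_*$ and $|a(f)-a(g)|\le\rho_N(f,g)/c$ for all $f,g$. So Lemma
\ref{lem:mgf}(a) gives SG with $C=3/c$.

The function $\Sigma'$ is a limit of covariance functions, so $\G'$ exists. Let
$\mathcal G=\{f_1,\dots,f_k\}$. Then $\Delta_N(\mathcal G)$ is measurable,
because $BL_1(\mathbb R^k)$ is separable for locally uniform convergence. Only
finitely many of the assumed limits concern $\mathcal G$. By passing to
subsequences it is therefore enough to treat the almost sure version.

Almost surely $\PN(f_j/u)^2$ converges to a finite limit, and hence
$N^{-1}\max_{i\le N}f_j^2(Y_i)/u^2(X_i)\to0$. Thus, outside one null set, for
all $j\le k$,
\[
|a(f_j)|=O(1),\qquad\max_i|a_i(f_j)|\to0,\qquad|a(f_j)-b(f_j)|\to0,
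\]
and consequently $V(a(f_j),a(f_l))\to\Sigma'(f_j,f_l)$. Lemma \ref{lem:mgf}(c)
with $a=\sum_jt_ja(f_j)$ now gives
\[
E_d\exp\Bigl(\sum_jt_j\G_N'f_j\Bigr)\to
\exp\Bigl(\frac12\sum_{j,l}t_jt_l\Sigma'(f_j,f_l)\Bigr)
\quad\text{for all }t\in\mathbb R^k .
\]
Convergence of moment generating functions implies weak convergence in
$\mathbb R^k$, that is, $\Delta_N(\mathcal G)\to0$.
\end{proof}

\subsection{CPS designs with inclusion probabilities bounded away from zero}

Here $u\equiv1$. Then $\rho$ is the $L_2$ semimetric of the law of $Y_1$, and
F$_u$ and GC$_u$ are conditions F1 and GC of \cite{Pasquazzi}. Put
$R_N(f):=d^{-1}\sum_i(1-p_i)f(Y_i)$, with $R_N(f):=0$ if $d=0$.

\begin{thm}[Conditional, unconditional and joint weak convergence]\label{thm:A}
Let $u\equiv1$. Assume F$_u$ and
\begin{itemize}
\item[\textbf{A0})] $d\conv\infty$;
\item[\textbf{A1})] for some function $\Sigma'$ and all $f,g\in\F$,
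\[
\frac1N\sum_{i=1}^N\frac{1-p_i}{p_i}
[f(Y_i)-R_N(f)p_i][g(Y_i)-R_N(g)p_i]\conv\Sigma'(f,g);
\]
\item[\textbf{A2$^*$})] for some constant $L>0$, eventually $\min_ip_i>L$.
\end{itemize}
Let $\G'$ be zero-mean Gaussian with covariance function $\Sigma'$. Under
GC$_u$, conclusions (i) and (ii) of Theorem \ref{thm:general} hold. Under PM,
conclusions (i)--(iii) hold.
\end{thm}

\begin{proof}
By Lemma \ref{lem:mgf}(b), A0 and A2$^*$ imply $\max_i|\pi_i/p_i-1|\conv0$.
With $r_i:=p_i$, the left side in A1 is $V(b(f),b(g))$. Apply Lemma
\ref{lem:verify} with $c=L/2$, and then Theorem \ref{thm:general}.
\end{proof}

\subsection{CPS designs with inclusion probabilities proportional to a size
variable}

Let $w:\mathcal X\to(0,\infty)$ be measurable, and suppose that
\begin{equation}\label{eq:pps}
\pi_i=\min\{\lambda_Nw(X_i),1\},\qquad i=1,\dots,N,
\end{equation}
where $\lambda_N>0$ is such that $\sum_i\pi_i=n$. Assume
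\begin{itemize}
\item[\textbf{B0})] $n/N\conv\alpha\in(0,1)$.
\end{itemize}
The function $\psi(t):=\Pyx\min\{tw,1\}$ is continuous on $[0,\infty)$, starts
at $0$, tends to $1$, and is strictly increasing as long as it is below $1$.
Let $\lambda$ be the solution of $\psi(\lambda)=\alpha$, and take
\[
u:=\min\{\lambda w,1\}.
\]
In \cite{Pasquazzi} it is also assumed that $Ew(X_1)<\infty$ (condition B1),
which will not be needed. In the notation used there,
$\lambda=\theta/Ew(X_1)$ and $u=\lambda w_\theta$. So F$_u$ and GC$_u$ are
conditions F1$^*$ and GC$^*$ of that paper, and $\rho=\rho_w/\lambda$. The
covariance function below is the one given there, multiplied out.

\begin{thm}[Conditional, unconditional and joint weak convergence]\label{thm:B}
Assume (\ref{eq:pps}), B0 and F$_u$. Let $\G'$ be zero-mean Gaussian with
covariance function
\[
\Sigma'(f,g):=\Pyx\frac{(1-u)fg}{u}
-\frac{\Pyx[(1-u)f]\;\Pyx[(1-u)g]}{\Pyx[u(1-u)]} .
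\]
Under GC$_u$, conclusions (i) and (ii) of Theorem \ref{thm:general} hold. Under
PM, conclusions (i)--(iii) hold.
\end{thm}

\begin{proof}
The nondecreasing function $t\mapsto\PN\min\{tw,1\}$ equals $n/N$ at
$\lambda_N$. For $0<\epsilon<\lambda$, its values at $\lambda-\epsilon$ and
$\lambda+\epsilon$ converge almost surely to limits strictly below and above
$\alpha$. Hence $|\lambda_N-\lambda|<\epsilon$ eventually. Put $r_i:=u(X_i)$.
Each ratio $\pi_i/r_i$ lies between $1$ and $\lambda_N/\lambda$, so
$\max_i|\pi_i/r_i-1|\conv0$. It follows that
\[
\frac1N\sum_i\pi_i(1-\pi_i)\conv\Pyx[u(1-u)],
\]
and the limit is positive because $u>0$ and $\Pyx u=\alpha<1$. Lemma
\ref{lem:d} gives $d\conv\infty$, and then Lemma \ref{lem:mgf}(b) gives
$\max_i|p_i-r_i|\conv0$. By the strong law, therefore,
\[
\frac1N\sum_iv_i\,\phi(Y_i,X_i)\conv\Pyx[u(1-u)\phi]
\quad\text{for every integrable }\phi .
\]
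The choices $\phi=1$, $f/u$, $g/u$ and $fg/u^2$ show that
$V(b(f),b(g))\conv\Sigma'(f,g)$. Apply Lemma \ref{lem:verify} with $c=1/2$, and
then Theorem \ref{thm:general}.
\end{proof}

\section{Extension to the H\'ajek empirical process}\label{sec:hajek}

With $\widehat N:=\sum_iS_i/\pi_i$, the \textbf{H\'ajek empirical process} is
\[
\G_N''f:=\sqrt N\Bigl(\frac1{\widehat N}\sum_{i=1}^N\frac{S_i}{\pi_i}f(Y_i)
-\PN f\Bigr),\qquad f\in\F .
\]
It is asymptotically a fixed linear image of $\G_N'$, so no further argument
about the design is required.

\begin{thm}[Conditional, unconditional and joint weak convergence]
Assume the conditions of Theorem \ref{thm:A} or of Theorem \ref{thm:B}, with
PM, and
\begin{itemize}
\item[\textbf{C1})] some $f_0\in\F$ is almost surely equal to a constant
$\gamma\ne0$.
\end{itemize}
Define $(Hz)(f):=z(f)-\gamma^{-1}z(f_0)\Pyx f$ for $z\in l^\infty(\F)$. Then
conclusions (i)--(iii) of Theorem \ref{thm:general} hold with $\G_N''$ and the
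zero-mean Gaussian process $\G'':=H\G'$ in place of $\G_N'$ and $\G'$.
\end{thm}

\begin{proof}
The operator $H$ is linear and bounded. It preserves uniform $\rho$-continuity,
because $|\Pyx(f-g)|\le\rho(f,g)$. So (i)--(iii) hold for $H\G_N'$ and $H\G'$.
Put $\xi_N:=1\wedge\lVert\G_N''-H\G_N'\rVert_\F$, which is measurable by PM. It
suffices to show that $E_d\xi_N\conv0$, since this also gives $E\xi_N\to0$.

Let $\zeta_N:=\gamma^{-1}\G_N'f_0$. Almost surely
$\widehat N/N=1+\zeta_N/\sqrt N$ and
\[
\G_N''=\frac{H\G_N'-\zeta_N(\PN-\Pyx)}{1+\zeta_N/\sqrt N}.
\]
Fix $m>1$. If $\lVert\G_N'\rVert_\F\le m$ and $N\ge4m^2/\gamma^2$, it follows
that $\xi_N\le C_m(N^{-1/2}+\lVert\PN-\Pyx\rVert_\F)$ for a constant $C_m$.
This bound tends to zero outer almost surely by Result \ref{res:iid}, which
applies because $\PN|f-g|\le\rho_N(f,g)$. On the other hand, the test function
$z\mapsto1\wedge(\lVert z\rVert_\F-m+1)^+$ shows that
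\[
P_d\{\lVert\G_N'\rVert_\F>m\}\le P\{\lVert\G'\rVert_\F>m-1\}+\Delta_N(\F).
\]
Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\end{document}
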